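\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,float}
\usepackage{hyperref}

\floatstyle{boxed}
\newfloat{metaalgorithm}{t}{lop}
\floatname{metaalgorithm}{Meta-Algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\ind}{\mathrm{index}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nrm}[1]{\lVert#1\rVert}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\bOt}{\widetilde{\mathcal{O}}}

\title{Quantum SDP-Solvers: A short proof without Gibbs states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Van Apeldoorn, Gily\'en, Gribling, and de Wolf~\cite{AGGW} showed that a semidefinite program with $m$ constraints and $s$-sparse $n\times n$ matrices can be solved to error~$\eps$ with $\bOt(\sqrt{nm}\,s^2(Rr/\eps)^8)$ quantum queries and gates, where $R$ and $r$ bound the sizes of primal and dual solutions. Their algorithm, like its faster successors, combines matrix multiplicative weights with a quantum implementation of the matrix exponential. We give a short proof of the same bound that needs neither.

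We build a dual solution greedily while keeping the potential $\Tr\,(I-H^2)^k$ small. This potential is exactly proportional to the acceptance probability of a simple circuit, so no matrix function has to be approximated. The only results we import are amplitude amplification and amplitude estimation. The proof also removes the QRAM assumption of~\cite{AGGW}.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Semidefinite programs}

A \emph{semidefinite program} (SDP) is specified by Hermitian $n\times n$ matrices $C,A_1,\dots,A_m$ of operator norm at most~$1$, together with a vector $b\in\mathbb R^m$. Its primal and dual forms are
\begin{align}
\max\ &\{\Tr(CX)\ :\ \Tr(A_jX)\le b_j\text{ for all }j\in[m],\ X\succeq0\},\label{eq:primal}\\
\min\ &\Big\{b^Ty\ :\ \sum_{j=1}^m y_jA_j\succeq C,\ y\ge0\Big\}.\label{eq:dual}
\end{align}
Under the assumptions of Section~\ref{sec:solver} these have a common value $\opt$. Our task is to find a dual-feasible $y$ with $b^Ty\le\opt+\eps$. Besides $n$ and $m$, the cost depends on the row-sparsity $s$ of the matrices and on
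\[
\gamma:=Rr/\eps,
\]
where $R$ bounds $\Tr(X)$ and $r$ bounds the $\ell_1$-norm of some optimal~$y$.

\subsection{Classical and quantum SDP-solvers}

Arora and Kale~\cite{AK} solve SDPs by matrix multiplicative weights. Their method maintains a linear combination $H$ of the input matrices, and chooses each update from expectation values in the Gibbs state $e^{-H}/\Tr(e^{-H})$. Brand\~ao and Svore~\cite{BS} prepared this state on a quantum computer and obtained a runtime that scales as $\sqrt{nm}$. Van Apeldoorn, Gily\'en, Gribling, and de Wolf~\cite[Theorem~1]{AGGW} reduced the dependence on the other parameters, reaching
\begin{equation}\label{eq:target}
\bOt\big(\sqrt{nm}\,s^2\gamma^8\big)
\end{equation}
queries and gates. This is the theorem that we reprove.

Faster solvers have since been found. Using the quantum OR lemma, Brand\~ao et al.~\cite{BKL} and van Apeldoorn and Gily\'en~\cite{AG} replaced $\sqrt{nm}$ by $\sqrt n+\sqrt m$; the bound in~\cite{AG} is $\bOt((\sqrt m+\sqrt n\gamma)s\gamma^4)$. Brand\~ao, Dalzell, Gily\'en, and Vasconcelos~\cite{BDGV} recently gave a classical counterpart that takes time $\bOt((n+m)s)$ for constant~$\gamma$. All of these algorithms work with Gibbs states. Minervini, Liu, and Wilde~\cite{MLW} use Bose--Einstein thermal operators instead, but their cost is superlinear in~$m$.

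The most direct route to~\eqref{eq:target} that we know in the literature is the version of~\cite{AG} without the OR lemma (Corollary~18 of the arXiv version; see also the exposition in~\cite[Chapter~8]{Nan}). It accesses $H$ through a block-encoding. It still needs the regret bound for matrix multiplicative weights, an oracle for the Arora--Kale method, and a Gibbs sampler. The sampler in turn rests on an approximation of the exponential function, implemented by Hamiltonian simulation or by singular value transformation~\cite{GSLW}.

\subsection{Our results}

\subsubsection{A simpler quantum SDP-solver}

We prove~\eqref{eq:target} with the same input oracles and the same output guarantee as~\cite{AGGW}. The theorem there is phrased in terms of a particular instantiation of the Arora--Kale method; we establish its conclusion with a different algorithm.

We start from a function that is easy for a quantum computer. Suppose a unitary $U$ contains the Hermitian matrix $H$ as a block, that is, $\Pi U\Pi=H$ for a projector~$\Pi$. Then, on the range of~$\Pi$,
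\begin{equation}\label{eq:identity}
\Pi U^\dagger(I-\Pi)U\Pi=I-H^2 .
\end{equation}
By alternating $U$ and $U^\dagger$, with a measurement after each, we therefore get an event whose probability is proportional to
\[
\Phi(H):=\Tr\,(I-H^2)^k .
\]

We want to keep $H$ positive semidefinite (psd) while adding constraint matrices to it. At first sight $\Phi$ is useless for this, since it cannot tell $H$ from $-H$. However, $(1-x^2)^k$ has a bump of height~$1$ and width about $1/\sqrt k$ at the origin. If we start with $H\succ0$, take short steps, and keep $\Phi(H)\le1/2$, then no eigenvalue can cross the bump. An averaging argument shows that, when the SDP has a solution of the desired value, one of $m+1$ possible steps barely increases~$\Phi$. The algorithm repeatedly searches for such a step.

The table shows what happens to each part of the earlier argument.

\begin{center}
\small
\renewcommand{\arraystretch}{1.25}
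\begin{tabular}{p{2.9cm}p{6.7cm}p{4.7cm}}
\hline
Task & Proofs in \cite{AGGW,AG} & This paper\\
\hline
Convergence & Regret bound from~\cite{AK}, based on the Golden--Thompson inequality & Taylor's theorem in one variable (Lemma~\ref{lem:step})\\
Matrix function & Fourier approximation of $e^{-x}$, Hamiltonian simulation & Identity~\eqref{eq:identity}\\
Normalization & Estimate $\lambda_{\min}(H)$, then normalize $e^{-H}$ & Not needed\\
Choice of update & Planar geometry, generalized minimum-finding & One search (Lemma~\ref{lem:search})\\
\hline
\end{tabular}
\end{center}

Our solver makes $\bOt(\sqrt{nm}\,s^2\gamma^6)$ queries and meets the gate bound~\eqref{eq:target} without QRAM. It is slower than the solvers of~\cite{AG}. We do not revisit the other results of~\cite{AGGW}, such as the lower bounds or the sharper bound for linear programs.

\subsubsection{Origin of the tools}

Greedy selection of matrices under a trace potential appears in the work of Wigderson and Xiao~\cite{WX} and Zouzias~\cite{Zou}, and recently in that of Ivanov~\cite{Iva}, all with exponential potentials. Confining eigenvalues by a barrier that a single step cannot jump is an idea of Batson, Spielman, and Srivastava~\cite{BSS}; Allen-Zhu, Liao, and Orecchia~\cite{ALO} related it to matrix multiplicative weights. Using an unknown optimal solution only inside an averaging argument is Young's oblivious rounding~\cite{You}. Our passage from scalars to matrices is the usual proof of the generalized Klein inequality (see~\cite{Pet}). Reductions like Lemma~\ref{lem:reduction} are standard; compare~\cite{AGgames} and~\cite[Section~2.6]{BDGV}.

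The circuit based on~\eqref{eq:identity} is a variant of Marriott--Watrous amplification~\cite{MW}. Its acceptance probability was computed by Harrow, Lin, and Montanaro~\cite[Theorem~9]{HLM}; see also Fefferman et al.~\cite{FKL}. Our $U$ is the standard block-encoding of an average of sparse matrices~\cite{BC,CW,GSLW}, which was brought to SDP-solving in~\cite{AG}. We include proofs of these facts. What is new, to our knowledge, is that this acceptance probability can itself serve as the barrier of an SDP-solver.

\paragraph{Organization.}
Section~\ref{sec:solver} states the theorem and contains the whole proof. Section~\ref{sec:conclusion} lists some open questions.

\section{A simpler quantum SDP-solver}\label{sec:solver}

Section~\ref{sec:framework} describes the greedy method and involves no quantum computation. Section~\ref{sec:potential} gives the circuit for the potential, and Section~\ref{sec:search} uses it to choose a step. Section~\ref{sec:runtime} adds up the costs and proves the following theorem, whose conventions are listed below.

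\begin{theorem}\label{thm:main}
There is a quantum algorithm that, given an SDP of the form~\eqref{eq:primal} and $\eps>0$, with high probability outputs a feasible solution $y$ of~\eqref{eq:dual} with $b^Ty\le\opt+\eps$. It uses
\[
\bOt\Big(\sqrt{nm}\,s^2\Big(\frac{Rr}{\eps}\Big)^{6}\Big)\text{ queries}
\qquad\text{and}\qquad
\bOt\Big(\sqrt{nm}\,s^2\Big(\frac{Rr}{\eps}\Big)^{8}\Big)\text{ other gates}.
\]
\end{theorem}

\paragraph{Notation/Assumptions.}
We adopt the assumptions of~\cite{AGGW}. The input matrices have norm at most~$1$ and at most $s$ non-zero entries per row. The first constraint has $A_1=I$ and $b_1=R$. We know an $r\ge1$ such that the dual has an optimal solution $y^*$ with $\nrm{y^*}_1\le r$. Input numbers have polylogarithmically many bits. The notation $\bOt$ hides factors polylogarithmic in $n$, $m$, $\gamma$, and the inverse failure probability. We write $e_j$ for the $j$th standard basis vector.

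Since $-I\preceq A_j,C\preceq I$, the four vectors
\[
e_1,\qquad 2y^*+e_1,\qquad y^*+e_1+e_j,\qquad y^*+y_j^*(e_1-e_j)
\]
are dual-feasible. Their values are thus at least $\opt$, which gives, respectively, $\opt\le R$, $\opt\ge-R$, $b_j\ge-R$, and $y_j^*(R-b_j)\ge0$. Hence
\begin{equation}\label{eq:range}
|\opt|\le R,\qquad\text{and $y^*$ is supported on }J:=\{j\in[m]:|b_j|\le R\}.
\end{equation}
If $\eps\ge2R$ we can simply output $e_1$, so we assume $\eps<2R$. Then $\gamma>1/2$, and Theorem~\ref{thm:main} implies~\eqref{eq:target} for both queries and gates.

\paragraph{Input oracles.}
As in~\cite{AGGW}, the input is accessed through
\[
\ket{j,a,\ell}\mapsto\ket{j,a,\ind_{A_j}(a,\ell)},\qquad
\ket{j,a,c,z}\mapsto\ket{j,a,c,z\oplus(A_j)_{ac}},\qquad
\ket{j,z}\mapsto\ket{j,z\oplus b_j},
\]
the corresponding oracles for $C$, and their inverses. (The oracle for $b$ is implicit in~\cite{AGGW}.) For $\ell\in[s]$, the value $\ind_M(a,\ell)$ is the column of the $\ell$th non-zero entry in row $a$ of~$M$. If there is no such entry, it is a dummy symbol labeled by~$\ell$. Queries may be controlled.\footnote{This is not an extra assumption. Each oracle fixes a known state, which can be swapped in when the control is off. For the first oracle this state is $\ket{1,1,1}$; for the others, put the target register in uniform superposition.}

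\paragraph{Computational model.}
A classical computer runs quantum circuits made of queries and two-qubit gates. Arithmetic on input numbers, and preparing a uniform superposition over a range of indices, cost $\bOt(1)$ gates. We treat rotations by computed angles as exact until Section~\ref{sec:runtime}. The output $y$ is given as the list of its non-zero entries.

\subsection{A barrier framework for solving SDPs}\label{sec:framework}

Fix a guess $\alpha\in[-R,R]$ for $\opt$. We absorb the objective into one extra diagonal entry. Let $N:=n+1$, and for $j\in\{0,1,\dots,m\}$ define the $N\times N$ matrices
\[
\hat C:=C\oplus(-\alpha/R),\qquad
\hat A_j:=\begin{cases}A_j\oplus(-b_j/R)&\text{if }j\in J,\\ 0&\text{otherwise,}\end{cases}
\qquad B_j:=\hat A_j-\hat C/r .
\]
The matrices $\hat C$ and $\hat A_j$ are $s$-sparse and have norm at most~$1$, so $\nrm{B_j}\le2$. Put $\delta:=1/(4\gamma)<1/2$.

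\begin{lemma}\label{lem:reduction}
\begin{enumerate}
\item[(i)] If $\alpha\ge\opt$, then some convex combination of $B_0,\dots,B_m$ is psd.
\item[(ii)] If $\delta I+\frac1T\sum_{t=1}^TB_{j_t}\succeq0$, then
$y:=r\delta e_1+\frac rT\sum_{t:\,j_t\in J}e_{j_t}$
is dual-feasible and $b^Ty\le\alpha+\eps/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $q$ be a probability distribution on $\{0,\dots,m\}$. Define $\tilde y\in\mathbb R^m$ by $\tilde y_j=rq_j$ for $j\in J$ and $\tilde y_j=0$ otherwise. Then
\[
r\sum_{j=0}^mq_jB_j=\Big(\sum_{j=1}^m\tilde y_jA_j-C\Big)\oplus\frac{\alpha-b^T\tilde y}{R}.
\]
For (i), take $q_j=y_j^*/r$ for $j\in[m]$ and put the remaining probability on $j=0$. By~\eqref{eq:range} we have $\tilde y=y^*$, so both blocks are psd.

For (ii), let $q$ be the empirical distribution of $j_1,\dots,j_T$. The two blocks give $\sum_j\tilde y_jA_j+r\delta I\succeq C$ and $b^T\tilde y\le\alpha+Rr\delta$. Thus $y=\tilde y+r\delta e_1$ is feasible, and its value is at most $\alpha+2Rr\delta=\alpha+\eps/2$.
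\end{proof}

We will choose the indices $j_t$ one at a time. For an integer $k\ge2$, let
\[
f(x):=(1-x^2)^k,\qquad\Phi(H):=\Tr f(H),\qquad L:=\ln(4N).
\]
The next lemma is the core of the proof.

\begin{lemma}\label{lem:step}
Let $E_0,\dots,E_m$ be Hermitian $N\times N$ matrices of norm at most $\eta$, where $\Delta:=8kL\eta^2\le\frac12$. Suppose that $0\preceq H\preceq(\frac12-\eta)I$ and $\Phi(H)\le\frac12$.
\begin{enumerate}
\item[(i)] For every $j$ we have $H+E_j\succeq0$.
\item[(ii)] If some convex combination of the $E_j$ is psd, then $\Phi(H+E_j)\le\Phi(H)+\Delta$ for some~$j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Every eigenvalue $x$ of $H$ is non-negative and satisfies $1-kx^2\le f(x)\le\Phi(H)\le\frac12$. Hence $x\ge1/\sqrt{2k}\ge\eta$.

(ii) Since $f$ is decreasing on $[0,1]$, we have $f'(H)\preceq0$. Its trace inner product with the psd combination is therefore non-positive, so $\Tr(f'(H)E)\le0$ for some $E=E_j$. Let $G:=H+E$. By~(i), the spectra of both $H$ and $G$ lie in $[0,\frac12]$. On this interval,
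\[
f''(x)\le\frac{4k^2x^2f(x)}{(1-x^2)^2}\le 8k\cdot kx^2f(x)\le8kL\Big(f(x)+\frac1{4N}\Big).
\]
The last step is clear if $kx^2\le L$. Otherwise $kx^2f(x)\le kx^2e^{-kx^2}\le Le^{-L}=L/(4N)$, because $L\ge1$. Between any two points $x,z\in[0,\frac12]$, the monotone function $f$ is at most $f(x)+f(z)$. Taylor's theorem thus gives
\begin{equation}\label{eq:taylor}
f(z)\le f(x)+f'(x)(z-x)+4kL\,(z-x)^2\Big(f(x)+f(z)+\frac1{4N}\Big).
\end{equation}

Take orthonormal eigenbases $H\ket{u_a}=x_a\ket{u_a}$ and $G\ket{v_c}=z_c\ket{v_c}$, and put $w_{ac}:=|\langle u_a|v_c\rangle|^2$. The rows and columns of $w$ sum to~$1$, and
\[
\sum_cw_{ac}(z_c-x_a)=\bra{u_a}E\ket{u_a},\qquad
w_{ac}(z_c-x_a)^2=|\bra{u_a}E\ket{v_c}|^2 .
\]
The last expression, summed over either $a$ or $c$, is at most $\nrm E^2\le\eta^2$. Multiply~\eqref{eq:taylor} at $(x,z)=(x_a,z_c)$ by $w_{ac}$ and sum over $a$ and $c$ to get
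\[
\Phi(G)\le\Phi(H)+\Tr(f'(H)E)+\frac\Delta2\Big(\Phi(H)+\Phi(G)+\frac14\Big).
\]
So $D:=\Phi(G)-\Phi(H)$ satisfies $D\le\frac\Delta2(D+\frac54)$. As $\Delta\le\frac12$, this implies $D\le\frac56\Delta$.
\end{proof}

We now fix the parameters:
\begin{gather*}
k:=2\lceil32s^2L/\delta^2\rceil=\bOt(s^2\gamma^2),\qquad
T:=\lceil4kL/s^2\rceil=\bOt(\gamma^2),\\
H_0:=\frac{\delta I}{8s},\qquad E_j:=\frac{B_j}{8sT},\qquad\tau_t:=\frac14+\frac t{4T}.
\end{gather*}
The factor $1/(8s)$ will let us realize each iterate as a block of a unitary.

\begin{metaalgorithm}[H]
\textbf{Input:} The SDP, the error $\eps$, and a guess $\alpha\in[-R,R]$.

\smallskip
For $t=1,\dots,T$:
\begin{enumerate}
\item Call $j\in\{0,\dots,m\}$ \emph{good} if $\Phi(H_{t-1}+E_j)\le\tau_t-\frac1{8T}$, and \emph{bad} if $\Phi(H_{t-1}+E_j)>\tau_t$.
\item\label{step:search} Find an index $j_t$ that is not bad. If no index is good, it is also allowed to stop and output ``$\opt>\alpha$''.
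\item Set $H_t:=H_{t-1}+E_{j_t}$, storing only the list $j_1,\dots,j_t$.
\end{enumerate}
Output the vector $y$ of Lemma~\ref{lem:reduction}(ii).
\caption{Greedy barrier method for the dual SDP}\label{alg:greedy}
\end{metaalgorithm}

\begin{corollary}\label{cor:correct}
Meta-Algorithm~\ref{alg:greedy} either correctly reports that $\opt>\alpha$, or outputs a dual-feasible $y$ with $b^Ty\le\alpha+\eps/2$.
\end{corollary}

\begin{proof}
We apply Lemma~\ref{lem:step} with $\eta=1/(4sT)$. For every $t\in[T]$,
\[
\Delta=\frac{kL}{2s^2T^2}\le\frac1{8T}\qquad\text{and}\qquad
\nrm{H_{t-1}}+\eta\le\frac\delta{8s}+T\eta\le\frac12 .
\]
We claim that $H_t\succeq0$ and $\Phi(H_t)\le\tau_t\le\frac12$ throughout the run. For $t=0$ this holds because $\Phi(H_0)\le Ne^{-k\delta^2/(64s^2)}\le Ne^{-L}=\frac14$. In each round, Lemma~\ref{lem:step}(i) preserves the first property, and the second holds because $j_t$ is not bad.

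If $\alpha\ge\opt$, then by Lemmas~\ref{lem:reduction}(i) and~\ref{lem:step}(ii) every round has an index $j$ with $\Phi(H_{t-1}+E_j)\le\tau_{t-1}+\frac1{8T}=\tau_t-\frac1{8T}$. This index is good, so the algorithm does not stop early. Finally, whenever all $T$ rounds are completed, we have $\delta I+\frac1T\sum_tB_{j_t}=8sH_T\succeq0$, and Lemma~\ref{lem:reduction}(ii) applies.
\end{proof}

\subsection{The potential as an acceptance probability}\label{sec:potential}

It remains to implement step~\ref{step:search}. Fix a round $t$ and the earlier choices $j_1,\dots,j_{t-1}$. The circuits in this section are controlled by a register that holds the candidate~$j$, which they leave unchanged.

Let $\Pi$ project onto the span of the states $\ket a\ket{0\ldots0}$ with $a\in[N]$, where the second factor consists of all ancillas. We identify this span with $\mathbb C^N$, and say that a unitary $U$ \emph{encodes} the matrix $\Pi U\Pi$.

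\begin{lemma}\label{lem:encode}
There is a circuit $U$ that encodes $H_{t-1}+E_j$ and uses $\bigO(1)$ queries, $\bOt(T)$ other gates, and $\bOt(1)$ qubits.
\end{lemma}

\begin{proof}
First consider one $s$-sparse Hermitian matrix $M$ with $\nrm M\le1$. With $\bigO(1)$ queries to $M$ and $\bOt(1)$ gates we can implement unitaries $P$ and $Q$ such that
\begin{align*}
P\ket{a,0,0}&=\frac1{\sqrt s}\sum_{\ell=1}^s\ket{a,\ind_M(a,\ell),0},\\
Q\ket{a,c,0}&=\ket{c,a}\Big(M_{ca}\ket0+\sqrt{1-|M_{ca}|^2}\,\ket1\Big),
\end{align*}
where $M_{ca}:=0$ if either index is a dummy. If $M_{ca}\ne0$, then $c$ is listed exactly once in row $a$, and $a$ is listed exactly once in row~$c$. Hence $\bra{c,0,0}P^\dagger QP\ket{a,0,0}=M_{ca}/s$ for all $a,c\in[N]$. That is, $P^\dagger QP$ encodes $M/s$.

Next, write
\[
H_{t-1}+E_j=\frac1{8T}\sum_{i=1}^{8T}\frac{M_i}s ,
\]
where the list $(M_i)$ consists of $\hat A_{j_1},\dots,\hat A_{j_{t-1}},\hat A_j$, then $t$ copies of $-\hat C/r$, then $T$ copies of $\delta I$, and then zeros. The circuit $U$ prepares a uniform superposition over $i\in[8T]$ in an ancilla register, applies $P^\dagger QP$ for $M=M_i$ controlled on~$i$, and reverses the preparation. It encodes the displayed average.

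Given $i$ and $j$, a lookup in the table $j_1,\dots,j_{t-1}$ tells us from which input matrix, if any, $M_i$ is built. We hard-wire this table, at a cost of $\bOt(T)$ gates. A query to $b$ decides membership in $J$ and supplies the extra diagonal entry. The positions and values of the entries of $M_i$ are then available with $\bigO(1)$ queries and $\bOt(1)$ gates. (For row $N$, and when $M_i$ is $\delta I$ or $0$, list the diagonal position followed by $s-1$ dummies.)
\end{proof}

\begin{lemma}\label{lem:accept}
Let $U$ encode a Hermitian matrix $H$, and let $k$ be even. There is a circuit $V$ without intermediate measurements that accepts with probability exactly $\Phi(H)/N$. It uses $k$ applications of $U^{\pm1}$ and $\bOt(k)$ further gates and qubits.
\end{lemma}

\begin{proof}
Prepare $N^{-1/2}\sum_{a\in[N]}\ket a\ket a$, set the second register aside, and initialize the ancillas to zero. Repeat the following $k/2$ times: apply $U$ and check that the state is in the range of $I-\Pi$; then apply $U^\dagger$ and check that it is in the range of~$\Pi$. Each check is recorded coherently in a fresh qubit. Accept if all checks pass.

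On the branch where both of its checks pass, one repetition applies
\[
\Pi U^\dagger(I-\Pi)U\Pi=\Pi-(\Pi U\Pi)^\dagger(\Pi U\Pi),
\]
which is $I-H^2$ on $\mathbb C^N$. The acceptance probability is therefore
\[
\frac1N\sum_{a\in[N]}\big\lVert(I-H^2)^{k/2}\ket a\big\rVert^2=\frac{\Phi(H)}N.\qedhere
\]
\end{proof}

\subsection{An efficient search for the next step}\label{sec:search}

We use two results of Brassard, H{\o}yer, Mosca, and Tapp~\cite{BHMT}. Let $W$ be a circuit without intermediate measurements that accepts with probability $p=\sin^2\vartheta$.
\begin{description}
\item[Amplitude estimation] \cite[Theorem~12]{BHMT}. A circuit with $\bigO(1/\mu)$ uses of $W^{\pm1}$, and no intermediate measurements, estimates $\sqrt p$ to additive error $\mu$ with probability at least $8/\pi^2$.\footnote{The cited theorem gives $|\tilde p-p|\le2\nu\sqrt p+\nu^2$ with $\bigO(1/\nu)$ uses. This implies $|\sqrt{\tilde p}-\sqrt p|\le3\nu$: the claim is trivial if $\sqrt{\tilde p}+\sqrt p\le\nu$, and otherwise we divide by $\sqrt{\tilde p}+\sqrt p$.}
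\item[Amplitude amplification] \cite[Section~2 and Theorem~3]{BHMT}. For odd $d$, a \emph{trial} with $d$ uses of $W^{\pm1}$ multiplies the accepting part of the output state by $\sin(d\vartheta)/\sin\vartheta$ and then measures. There is a randomized schedule of trials, independent of $W$, whose expected number of uses of $W^{\pm1}$ up to the first acceptance is $\bigO(1/\sqrt p)$.
\end{description}
In both cases, each use of $W^{\pm1}$ comes with a number of extra gates that is linear in the number of qubits. Note that a trial multiplies the probability of each accepting outcome by at most $d^2$, since $|\sin(d\vartheta)|\le d|\sin\vartheta|$.

\begin{lemma}\label{lem:search}
Let $V$ be the circuit of Lemma~\ref{lem:accept} for $H=H_{t-1}+E_j$, and let $0<\beta<1/2$. Step~\ref{step:search} of Meta-Algorithm~\ref{alg:greedy} can be implemented with error probability at most $2\beta$, with $\bOt(\sqrt{nm}\,T)$ uses of $V^{\pm1}$ and $\bOt(k)$ further gates per use.
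\end{lemma}

\begin{proof}
Let $p_j=\Phi(H_{t-1}+E_j)/N$ be the acceptance probability of $V$ on~$j$. The thresholds for ``good'' and ``bad'', expressed in terms of $\sqrt{p_j}$, differ by
\[
\frac{\sqrt{\tau_t}-\sqrt{\tau_t-1/(8T)}}{\sqrt N}>\frac1{16T\sqrt N}.
\]
Estimate $\sqrt{p_j}$ with $\mu=1/(32T\sqrt N)$, accept if the estimate is below the midpoint of the two thresholds, and take the majority of $\bigO(\log(1/\zeta))$ repetitions. Here $\zeta<1/2$ will be chosen below. This test accepts each good $j$, and rejects each bad $j$, with probability at least $1-\zeta$. We need no guarantee for the other indices.

Let $W$ run the test coherently on a uniform superposition over $j\in\{0,\dots,m\}$. If some index is good, then $W$ accepts with probability at least $1/(2m+2)$. In that case, by Markov's inequality, amplitude amplification cut off after $\bigO(\sqrt m)$ uses of $W^{\pm1}$ sees an acceptance with probability at least $1/2$. We perform $\lceil\log_2(1/\beta)\rceil$ such runs, with a total budget of $K=\bigO(\sqrt m\log(1/\beta))$ uses. We return the index measured in the first accepting trial, or stop if there is none.

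There are two ways to err. We stop although a good index exists with probability at most~$\beta$. Also, $W$ accepts with a bad index with probability at most $\zeta$, so by a union bound over the trials we return a bad index with probability at most $\sum d^2\zeta\le K^2\zeta$. Take $\zeta:=\beta/K^2$. The number of uses of $V^{\pm1}$ is $\bigO(KT\sqrt N\log(1/\zeta))$, and all circuits act on $\bOt(k)$ qubits.
\end{proof}

\subsection{Total runtime}\label{sec:runtime}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We run Meta-Algorithm~\ref{alg:greedy} inside a binary search, implementing step~\ref{step:search} by Lemma~\ref{lem:search}.
\begin{description}
\item[Binary search.] We maintain numbers $\alpha_-\le\alpha_+$ and a dual-feasible $y$ such that $\alpha_-\le\opt$ and $b^Ty\le\alpha_++\eps/2$. By~\eqref{eq:range} we can start with $\alpha_\pm=\pm R$ and $y=e_1$. Run the meta-algorithm with $\alpha=(\alpha_-+\alpha_+)/2$. If it returns a vector, make this the new $y$ and set $\alpha_+:=\alpha$. Otherwise set $\alpha_-:=\alpha$. By Corollary~\ref{cor:correct} the invariant is preserved. After $\lceil\log_2(4R/\eps)\rceil$ runs we have $\alpha_+-\alpha_-\le\eps/2$, and hence $b^Ty\le\opt+\eps$.

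\item[Cost of one round.] By Lemmas~\ref{lem:encode} and~\ref{lem:accept}, one use of $V$ costs $\bigO(k)$ queries and $\bOt(kT)$ gates. By Lemma~\ref{lem:search}, a round thus costs $\bOt(\sqrt{nm}\,kT)$ queries and $\bOt(\sqrt{nm}\,kT^2)$ gates.

\item[Total cost.] There are $\bOt(T)$ rounds in all. With $k=\bOt(s^2\gamma^2)$ and $T=\bOt(\gamma^2)$, the numbers of queries and gates are, respectively,
\[
\bOt(\sqrt{nm}\,kT^2)=\bOt(\sqrt{nm}\,s^2\gamma^6)\qquad\text{and}\qquad
\bOt(\sqrt{nm}\,kT^3)=\bOt(\sqrt{nm}\,s^2\gamma^8).
\]
The classical work of storing the indices and generating the circuits obeys the second bound as well.

\item[Error probability.] To fail with probability at most $\beta_0$, take $\beta$ to be $\beta_0/4$ divided by the maximum number of rounds. With exact rotations, all rounds are then correct except with probability $\beta_0/2$. If the algorithm contains at most $S$ rotations, we implement each to operator-norm error $\beta_0/(4S)$, which takes $\bOt(1)$ gates. These errors add up to change the failure probability by at most $\beta_0/2$. They do not perturb the entries of $y$, which are computed classically from the indices.\qedhere
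\end{description}
\end{proof}

\paragraph{Further remarks.}
The output has at most $T+1=\bOt(\gamma^2)$ non-zero entries. The gap between our query and gate counts comes only from the hard-wired table in Lemma~\ref{lem:encode}. With the unit-cost QRAM gate allowed in~\cite{AGGW}, a lookup costs $\bOt(1)$, and the gate count also becomes $\bOt(\sqrt{nm}\,s^2\gamma^6)$.

\section{Conclusion}\label{sec:conclusion}

We derived the upper bound of van Apeldoorn, Gily\'en, Gribling, and de Wolf from one Taylor estimate, the identity~\eqref{eq:identity}, and amplitude amplification and estimation. We leave two questions.
\begin{itemize}
\item \textbf{Better upper bounds.} Does the $\sqrt n+\sqrt m$ dependence of~\cite{BKL,AG} have an equally short proof? Our search evaluates the potential afresh for each candidate, which is why the two square roots multiply.
\item \textbf{Other barriers.} The factor $s^2$ comes from the degree needed to make the bump of $(1-x^2)^k$ narrow. Chebyshev polynomials give equally narrow bumps at roughly the square root of that degree, but their tails are not monotone. Can they be used without lengthening Lemma~\ref{lem:step}?
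\end{itemize}

\end{document}
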